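# A Sharp Threshold for Solving Graphical Lasso via Thresholding and Max-Det Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

For large penalties, graphical lasso is known to reduce to soft-thresholding followed by a maximum determinant matrix completion (MDMC). Existing guarantees depend on the unknown solution, and fast algorithms need a sparse chordal embedding. This paper replaces these hypotheses by one condition on the data, and shows that its constant is optimal. Let $r$ bound the absolute off-diagonal row sums of the thresholded correlation matrix. If $r<1/2$, then on every graph the estimator has condition number below 4, is Lipschitz in the data uniformly in the dimension $n$, and depends exponentially weakly on distant data. After thresholding, a deterministic algorithm computes it to entrywise accuracy $\epsilon$ in $O(m+n/\epsilon^2)$ operations, where $m$ is the number of surviving entries. For every $r>1/2$, conditioning, stability and locality all fail. In particular, the condition number can grow linearly in $n$ on graphs of bounded degree.

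## 1 Introduction

Let $C$ be the sample covariance matrix of $N$ observations of $n$ variables. A sparse estimate of the inverse covariance is usually obtained from

$$
\underset{X\succ0}{\text{minimize}}\quad \operatorname{tr}CX-\log\det X+\sum_{i\ne j}\lambda_{ij}|X_{ij}|, \tag{1}
$$

with weights $\lambda_{ij}=\lambda_{ji}\in[0,\infty]$. Equal weights give the *graphical lasso* [1]. An infinite weight forces $X_{ij}=0$, as in the *restricted* graphical lasso of Zhang, Fattahi and Sojoudi [2]. If the weights are zero on a graph and infinite elsewhere, then $X^{-1}$ is the *maximum determinant matrix completion* (MDMC) of the entries of $C$ on that graph.

We rescale the variables so that $C_{ii}=1$. This divides $C_{ij}$ and $\lambda_{ij}$ by $\sqrt{C_{ii}C_{jj}}$, and multiplies $X_{ij}$ by the same number. All statements refer to the rescaled problem.

### 1.1 Thresholding and its guarantees

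The soft-thresholded correlations are

$$
R_{ij}=\operatorname{sign}(C_{ij})\max\{|C_{ij}|-\lambda_{ij},0\}\quad(i\ne j),\qquad R_{ii}=0. \tag{2}
$$

Their sparsity graph has the same connected components as that of the solution of (1) [3, 4]. Under further assumptions the two graphs coincide, and (1) reduces to MDMC for $I+R$ [2, 5, 6]. The completion has a closed form on chordal graphs [7]. On graphs with a sparse chordal embedding, it can be computed by the Newton-CG method of [2].

Three gaps separate these results from a linear-time guarantee for a given data set.

1. The reduction assumes sign-consistency and a bound on a function $\beta$. Both are defined through the completion itself.
2. Many sparse graphs, including bounded-degree expanders, have no sparse chordal embedding.
3. The condition number bound in [2] involves the smallest eigenvalue of the solution and the initial suboptimality. Either can deteriorate with $n$.

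We ask how small $R$ must be for (1) to behave like thresholding, uniformly over all graphs and dimensions.

### 1.2 Main results

The answer is a phase transition in the quantity $\|R\|_\infty=\max_i\sum_j|R_{ij}|$. Over all instances with $\|R\|_\infty\le r$, the worst-case behavior is as follows.

| | $r<1/2$ | $1/2<r<1$ |
|---|---|---|
| Condition number of the solution | below 4 | $\Omega(n)$ |
| Entrywise Lipschitz constant | at most $2/(1-2r)^2$ | unbounded |
| Influence of data at distance $\ell$ | $O((2r)^{\ell/2})$ | $\Omega(1)$ at $\ell=\Omega(\log n)$ |

The matrix $I+R$ is diagonally dominant and well-conditioned in both columns. The transition is created by the completion.

Section 2 gives the first column. As corollaries we obtain a checkable test, entry by entry, for agreement between graphical lasso and thresholding, and error bounds that assume no irrepresentability.

Section 3 solves (1) for every fixed $r<1/2$ in

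$$
O(m+n/\epsilon^2)\text{ operations and }O(m+n/\epsilon)\text{ memory}, \tag{3}
$$

where $m$ is the number of nonzeros of $R$. No assumption is made on the graph or the signs, and the solution need not have the same sparsity pattern as $R$. For MDMC, we also bound the number of Newton steps independently of $n$.

Section 4 gives the second column.

### 1.3 Related Work

**Graphical lasso via thresholding.** Fattahi and Sojoudi [6] bound $\beta(G,\alpha)$ by a graph-dependent multiple of $\alpha^2$. Corollary 5 gives an explicit multiple that depends on $G$ only through its maximum degree. Our locality bound refines the screening rule of [3, 4] from connected components to balls.

**Completions on general graphs.** The closest earlier work is by Csikvári and Szegedy [8], who prescribe one common value $x$ on all edges of a graph of maximum degree $\Delta$. They show that the inverse of the completion is an M-matrix when $0\le x<1/(\Delta-1)$. We allow arbitrary signs, magnitudes and interval constraints. Our hypothesis has the form of walk-summability [9], but it is imposed on thresholded data rather than on the unknown precision matrix.

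**Perturbation bounds.** The standard analyses either require the sample size to exceed the total number of edges [10], or assume irrepresentability and a bound on an inverse Hessian [11, 12]. Here the inverse Hessian bound is a conclusion. Theorem 4 is modeled on Dobrushin's comparison theorem [13]. Decay of sensitivity in network optimization is studied in [14].

**Fixed-point iterations.** For MDMC, equation (5) below is a matrix form of the Ornstein–Zernike equation with the Percus–Yevick closure [15], and iterating that equation is classical in liquid theory. Proximal methods for (1), such as [16], also threshold repeatedly, but they invert an $n\times n$ matrix at each step.

### Notations

For a matrix $M$, the absolute value $|M|$ and the inequality $\le$ are entrywise, and $\circ$ is the entrywise product. We write $\rho(M)$ for the spectral radius, $\|M\|_2$ for the spectral norm, $\|M\|_\infty$ for the largest absolute row sum, and $\|M\|_{\max}$ for the largest absolute entry. Throughout,

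$$
q=2r,\qquad\gamma=1-2r.
$$

## 2 Graphical lasso as a fixed point of thresholding

It is convenient to work with a slight generalization of the dual of (1).

**Definition 1.** An *instance* is a family of nonempty closed intervals $J_{ij}=J_{ji}\subseteq\mathbb R$. Let $\pi_{ij}$ be the nearest-point map onto $J_{ij}$, let $\pi$ apply these maps entrywise, and put $R=\pi(0)$. The *solution* is the pair $W=I+A$, $X=W^{-1}$, where the symmetric matrix $A$ solves

$$
\underset{A\succ -I}{\text{maximize}}\quad\log\det(I+A)-\operatorname{tr}A\quad\text{subject to } A_{ij}\in J_{ij}. \tag{4}
$$

We write $B=X-I$ and $\Gamma=A+B$.

Problem (1) corresponds to $J_{ii}=\{0\}$ and $J_{ij}=[C_{ij}-\lambda_{ij},C_{ij}+\lambda_{ij}]$. In that case $R$ is given by (2).

**Lemma 2.** *If $\rho(|R|)<1$, then the solution exists and is unique. It is characterized by $A=\pi(\Gamma)$, and satisfies*

$$
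A=\pi(\Gamma),\qquad B=\Gamma-\pi(\Gamma),\qquad \Gamma=-AB=-BA. \tag{5}
$$

*For the instance associated with (1), the matrix $X$ solves (1).*

*Proof.* The point $R$ is feasible, and the objective is strictly concave with compact superlevel sets. Its gradient is $B$. Hence $A$ is optimal exactly when it is feasible and $B_{ij}(y-A_{ij})\le0$ for all $y\in J_{ij}$. This says $A=\pi(A+B)$. Expanding $WX=XW=I$ gives the last part of (5).

For (1), the condition reads $W_{ii}=1$ and $W_{ij}-C_{ij}\in\lambda_{ij}\,\partial|X_{ij}|$, with $X_{ij}=0$ when $\lambda_{ij}=\infty$. These are its optimality conditions. ∎

Setting $\Gamma=0$ in the first two equations gives $X=I-R$. Thus thresholding is the first step of an iteration whose fixed point is the graphical lasso.

Let $\operatorname{dist}$ denote distance in the sparsity graph of $R$.

**Theorem 3.** *Let $0<r\le1/2$.*

*(a) If $\rho(|R|)\le r$, then $\rho(|A|),\rho(|B|)\le 2r$, and*
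$$\operatorname{cond}(X)\le(1+2r)^2\le4.$$

*(b) If $\|R\|_\infty\le r$, then $\|A\|_\infty,\|B\|_\infty\le 2r$. Moreover, for every $i$ and every $\ell\ge1$,*
$$\sum_{j:\ \operatorname{dist}(i,j)\ge\ell}|X_{ij}|\le(2r)^\ell,$$
*and the same bound holds for $W$.*

*Proof.* See Appendix A.1. ∎

To compare an instance with a second, primed instance, put

$$
D_{ij}=\max_{|t|\le1}|\pi_{ij}(t)-\pi'_{ij}(t)|.
$$

For two problems of the form (1) with the same weights, $D\le|C-C'|$.

**Theorem 4.** *Suppose that $\|R\|_\infty,\|R'\|_\infty\le r$, where $0<r<1/2$. Then each of $|X-X'|$, $|W-W'|$ and $|\Gamma-\Gamma'|$ is bounded entrywise by*

$$
2\,(I-|A|)^{-1}D\,(I-|B'|)^{-1}. \tag{6}
$$

*In particular:*

*(a) Each difference has norm at most $2\|D\|/\gamma^2$, both in $\|\cdot\|_{\max}$ and in $\|\cdot\|_\infty$.*

*(b) Suppose the instances agree on $U\times U$, and every vertex outside $U$ is at distance at least $\ell$ from $i$ and $j$ in the union of the two sparsity graphs. Then*
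$$|X_{ij}-X'_{ij}|\le \frac{4q^{\ell/2}}{(1-\sqrt q)^2}.$$

*Proof.* See Appendix A.2. ∎

By part (b), an entry of the estimator can be approximated by solving (1) on a ball whose radius does not depend on $n$.

The next corollary compares (1) with a single thresholding step. Recall from [2, 6] that $\beta(G,\alpha)$ is the largest magnitude of a filled-in entry in the max-det completion of a positive definite matrix with unit diagonal, pattern contained in $G$, and off-diagonal entries of magnitude at most $\alpha$.

**Corollary 5.** *In problem (1), suppose that $\|R\|_\infty\le r<1/2$, and put $\mu=q\|R\|_{\max}/\gamma$. Then for every $i\ne j$,*

$$
\big||C_{ij}|-\lambda_{ij}\big|>\mu\quad\Longrightarrow\quad\operatorname{sign}X_{ij}=-\operatorname{sign}R_{ij},
$$

*where $\operatorname{sign}0=0$. Also, if $G$ has maximum degree $\Delta$ and $\Delta\alpha<1/2$, then*

$$
\beta(G,\alpha)\le\frac{2\Delta\alpha^2}{1-2\Delta\alpha}.
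$$

*Proof.* By (5), $|\Gamma|\le|A||B|\le(|R|+|\Gamma|)|B|$. Theorem 3 gives $\|\Gamma\|_{\max}\le q(\|R\|_{\max}+\|\Gamma\|_{\max})$, so $\|\Gamma\|_{\max}\le\mu$.

The entry $X_{ij}$ is negative, zero or positive according as $\Gamma_{ij}$ lies below, in or above $J_{ij}$. This proves the first claim. In MDMC, a filled-in entry equals $\Gamma_{ij}$, so taking $r=\Delta\alpha$ proves the second. ∎

**Corollary 6.** *Let $\Sigma$ be a correlation matrix with $\|\Sigma-I\|_\infty\le r<1/2$, whose inverse has at most $\Delta$ off-diagonal nonzeros per row. If all weights equal $\lambda\ge\|C-\Sigma\|_{\max}$, then*

$$
\|X-\Sigma^{-1}\|_{\max}\le4\lambda/\gamma^2,\qquad\|X-\Sigma^{-1}\|_2\le4\Delta\lambda/\gamma^2.
$$

*Proof.* Replace $J_{ij}$ by $\{\Sigma_{ij}\}$ on the off-diagonal support of $\Sigma^{-1}$. All off-diagonal intervals of both instances contain $\Sigma_{ij}$, so $|R|,|R'|\le|\Sigma-I|$. By Lemma 2, the new instance has $X'=\Sigma^{-1}$. The matrix $D$ is at most $2\lambda$ on that support and zero elsewhere. Apply Theorem 4(a). ∎

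For Gaussian samples, the condition on $\lambda$ holds with high probability when $\lambda$ is a sufficiently large constant times $\sqrt{\log n/N}$.

## 3 Proposed Algorithm

The algorithm iterates (5), so each round is a thresholding followed by a sparse matrix product. Its analysis rests on three observations.

**1. Errors decay entrywise.** Each entry of an error in $\Gamma$ is divided between $A$ and $B$, and is never duplicated. Over $t$ linearized rounds the error is therefore multiplied by at most $(t+1)q^t$, even though a single round need not be a contraction.

**2. A slightly larger penalty makes the solution sparse.** If every interval is widened by $\delta$, then $B$ has $O(1/\delta)$ nonzeros per row, whatever the graph.

**3. The penalty can be lowered geometrically.** The region of convergence has radius proportional to $\delta$, and the solution is Lipschitz in $\delta$.

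### 3.1 The full algorithm

Let $\pi^\delta$ be the entrywise projection onto the intervals $J_{ij}+[-\delta,\delta]$, including those on the diagonal. Put $\eta=\gamma^6/640$, and let $K$ be the least positive integer with $(K+1)q^K\le1/8$. Start from $\Gamma=0$ and $\delta=1/2$.

1. Repeat $K$ times: set $A=\pi^\delta(\Gamma)$ and $B=\Gamma-A$, replace $\Gamma$ by $-AB$, and set to zero all its entries of magnitude at most $\eta\delta$.
2. If $\delta>\epsilon\gamma^2/3$, replace $\delta$ by $(1-\eta)\delta$ and return to step 1.
3. Set $B=\Gamma-\pi^\delta(\Gamma)$, and output $\tilde X=I+(B+B^T)/2$.

**Theorem 7.** *Suppose that $\|R\|_\infty\le r<1/2$ and $0<\epsilon<1$. Given the $m$ nonzeros of $R$ and access to individual values $C_{ij},\lambda_{ij}$, the algorithm outputs $\tilde X\succ0$ with $\|\tilde X-X\|_{\max}\le\epsilon$. It takes $O(\log(2/\epsilon))$ rounds, reads $O(n/\epsilon)$ further values, and meets the bounds (3). The implied constants are polynomial in $1/\gamma$ and depend on nothing else.*

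*Proof.* See Appendix B. ∎

We count arithmetic operations. As in [2], the cost of the initial thresholding is separate. A value $C_{ij}$ can be recomputed from the samples in $O(N)$ operations.

### 3.2 Newton's method takes a dimension-free number of steps

When a sparse chordal embedding is available, products with the Hessian are cheap [2], and high accuracy becomes affordable. The following gives a guarantee for this setting in terms of the data alone.

**Corollary 8.** *For MDMC with $\|R\|_\infty\le r<1/2$, accuracy $\epsilon$ in $\|\cdot\|_\infty$ is reached by $O(\gamma^{-4}+\log\log(4/\epsilon))$ primal Newton steps along the path of data $I+tR$, $0\le t\le1$. Every Newton system has condition number at most 81.*

*Proof.* Let $X_t$ be the solution for $I+tR$. For $Y$ with the prescribed pattern, let $F(Y)$ be the restriction of $Y^{-1}$ to that pattern, diagonal included. We apply Newton's method to $F(Y)=I+tR$, and measure everything in $\|\cdot\|_\infty$.

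If $e=\|Y-X_t\|_\infty\le1/4$, then Theorem 3 gives $Y\succ0$, $\|Y\|_\infty\le9/4$ and $\|Y^{-1}\|_\infty\le4$. Hence $\|F''(Y)\|\le128$, and the Hessian has condition number at most $\operatorname{cond}(Y)^2\le81$.

Differentiating Theorem 4(a) gives $\|F'(X_t)^{-1}\|\le\Lambda:=2/\gamma^2$. If $e\le1/(256\Lambda)$, it follows that $\|F'(Y)^{-1}\|\le2\Lambda$. One Newton step then leaves an error of at most $128\Lambda e^2\le e/2$.

Increasing $t$ by $1/(256\Lambda^2)$ moves $X_t$ by at most $1/(512\Lambda)$. So one step per increment suffices, starting from $X_0=I$. At $t=1$ the convergence is quadratic. ∎

## 4 Sharpness of the threshold

**Theorem 9.** *Fix $r\in(1/2,1)$. There are constants $\Delta$ and $c>0$ such that, for infinitely many $n$, some graph $G$ on $n$ vertices with maximum degree at most $\Delta$ has the following properties.*

*(a) Some MDMC instance on $G$ has $\|R\|_\infty\le r$ and $\operatorname{cond}(X)\ge cn$.*

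*(b) There are two MDMC instances on $G$ with $\|R\|_\infty,\|R'\|_\infty\le r$, and equal or adjacent vertices $i,j$, such that the instances agree on the ball of radius $c\log n$ around $i$, but $|X_{ij}-X'_{ij}|\ge c$.*

*Moreover, for every $H>0$:*

*(c) There are two MDMC instances on a common graph with $\|R\|_\infty,\|R'\|_\infty\le r$ and $\|X-X'\|_{\max}>H\|R-R'\|_{\max}$.*

*(d) There is a positive definite covariance matrix for which the ordinary graphical lasso, with a single penalty $\lambda$, has $\|R\|_\infty\le r$ and $\|X\|_\infty\ge H$.*

The proof is in Appendix C. All four parts come from the series

$$
\psi(x)=\frac{\sqrt{1+4x^2}-1}{2x}=x-x^3+2x^5-5x^7+\cdots, \tag{7}
$$

whose coefficients are the Catalan numbers with alternating signs. It satisfies $\psi/(1-\psi^2)=x$, so the odd part of $1/(1-\psi)$ is just $x$.

On a bipartite graph we prescribe the entries at small odd distances. The data then behave like $x$, while the precision matrix behaves like $1-\psi(x)$. The threshold is the radius of convergence of (7).

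## 5 Conclusions

One row-sum test on the thresholded correlations certifies that graphical lasso is well-conditioned, stable, local, and solvable to any fixed entrywise accuracy in linear time. The constant $1/2$ cannot be increased for any of the first three conclusions.

Some limitations remain. We prove no running-time lower bound above the threshold. Parts (a)–(c) of Theorem 9 use a prescribed pattern, and for the unrestricted graphical lasso we show only that the row-sum bound of Theorem 3 fails. The constants in Theorem 7 are not optimized, and we report no experiments.

## A Conditioning and stability

Each $\pi_{ij}$ is nondecreasing and 1-Lipschitz. Consequently, for any matrices $Y,Y'$, there is a matrix $\Theta$ with entries in $[0,1]$ such that

$$
\pi(Y)-\pi(Y')=\Theta\circ(Y-Y'). \tag{8}
$$

We write $\bar\Theta_{ij}=1-\Theta_{ij}$. Taking $Y=\Gamma$ and $Y'=0$ gives $A=R+\Theta\circ\Gamma$ and $B=-R+\bar\Theta\circ\Gamma$. Therefore

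$$
|A|+|B|\le2|R|+|\Gamma|. \tag{9}
$$

### A.1 Proof of Theorem 3

Let $\omega_{ij}>0$ be weights satisfying $\omega_{ii}=1$ and $\omega_{ij}\le\omega_{ik}\omega_{kj}$. Define

$$
\|M\|_{\omega,i}=\sum_j|M_{ij}|\,\omega_{ij},\qquad\|M\|_\omega=\max_i\|M\|_{\omega,i}.
$$

Then $\|MM'\|_{\omega,i}\le\|M\|_{\omega,i}\|M'\|_\omega$. In particular, $\rho(|M|)\le\|M\|_\omega$.

**Lemma 10.** *If $\|R\|_\omega\le r\le1/2$, then $\|A\|_\omega,\|B\|_\omega\le2r$.*

*Proof.* Suppose first that $\|A\|_\omega,\|B\|_\omega\le1$. From (9) and $\Gamma=-AB$,

$$
\|A\|_{\omega,i}+\|B\|_{\omega,i}\le2r+\|A\|_{\omega,i}\|B\|_\omega\le2r+\|A\|_{\omega,i}.
$$

Hence $\|B\|_\omega\le2r$. Using $\Gamma=-BA$ instead gives $\|A\|_\omega\le2r$.

To remove the supposition, consider the intervals $J_{ij}-(1-t)R_{ij}$ for $0\le t\le1$. Their thresholded matrix is $tR$. Since $tR$ is feasible, all the maximizers lie in one compact superlevel set of (4). The feasible sets are translates of one another, so a limit of maximizers is a maximizer. By uniqueness, the solution $(A_t,B_t)$ is continuous in $t$.

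Put $h(t)=\max\{\|A_t\|_\omega,\|B_t\|_\omega\}$, so that $h(0)=0$. We have shown that $h(t)\le1$ implies $h(t)\le2tr$. Thus $h$ cannot reach 1 at any $t<1$. It follows that $h(t)\le2tr$ for $t<1$, and by continuity also for $t=1$. ∎

For part (a), take a Perron vector on each connected component of $|R|$. This gives a positive vector $v$ with $|R|v\le rv$. Apply Lemma 10 with $\omega_{ij}=v_j/v_i$. Then $\|W\|_2,\|X\|_2\le1+2r$, which bounds the condition number.

For part (b), take $\omega_{ij}=1$ to obtain the row sums. Next take $\omega_{ij}=q^{-\min\{\operatorname{dist}(i,j),\ell\}}$. Then $\|R\|_\omega\le r/q=1/2$, so $\|A\|_\omega,\|B\|_\omega\le1$. This implies the tail bounds. ∎

### A.2 Proof of Theorem 4

**Lemma 11.** *Let $U,V\ge0$, and let $\Theta_1,\Theta_2,\ldots$ have entries in $[0,1]$. Define*

$$
T_s(E)=U(\bar\Theta_s\circ E)+(\Theta_s\circ E)V,\qquad S_k(E)=\sum_{a+b=k}U^aEV^b.
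$$

*Then $T_k\cdots T_1(E)\le S_k(E)$ for every $E\ge0$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Put $E'=\bar\Theta_1\circ E$ and $E''=\Theta_1\circ E$. The induction hypothesis for $T_k\cdots T_2$ gives

$$
T_k\cdots T_1(E)\le S_{k-1}(UE')+S_{k-1}(E''V)\le S_k(E')+S_k(E'')=S_k(E).\qquad∎
$$

If $U$ and $V$ are symmetric with row sums at most $q$, then

$$
\|S_k(E)\|_{\max}\le(k+1)q^k\|E\|_{\max},\qquad\sum_{k\ge0}(k+1)q^k=\gamma^{-2}. \tag{10}
$$

*Proof of Theorem 4.* Put $E=\Gamma-\Gamma'$ and $F=\pi(\Gamma')-\pi'(\Gamma')$. Since $\|\Gamma'\|_{\max}\le q^2\le1$, we have $|F|\le D$. By (8),

$$
A-A'=\Theta\circ E+F,\qquad B-B'=\bar\Theta\circ E-F.
$$

By (5), $E=-A(B-B')-(A-A')B'$. Let $T$ be the map of Lemma 11 for this $\Theta$, with $U=|A|$ and $V=|B'|$. Then

$$
|E|\le T(|E|)+UD+DV.
$$

Iterate this inequality. The remainder tends to zero by (10). With $P=(I-U)^{-1}$ and $Q=(I-V)^{-1}$, we obtain

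$$
|E|+D\le P(UD+DV)Q+D=2PDQ-DQ-PD+D\le2PDQ.
$$

The left side dominates all three differences, which proves (6).

Part (a) follows because $P$ and $Q$ are symmetric with row sums at most $1/\gamma$.

For part (b), use $\omega_{ij}=q^{-\min\{\operatorname{dist}(i,j),\ell\}/2}$, with distance taken in the union graph. Lemma 10 gives $\|U\|_\omega,\|V\|_\omega\le\sqrt q$. Hence $\|P\|_\omega,\|Q\|_\omega\le(1-\sqrt q)^{-1}$.

Since $\pi_{kl}(t)$ lies between $t$ and $R_{kl}$, every entry of $D$ is at most 2. Also, $D_{kl}\ne0$ implies $\omega_{ik}\omega_{lj}\ge q^{-\ell/2}$. Therefore

$$
2(PDQ)_{ij}\le4q^{\ell/2}\sum_{k,l}P_{ik}\omega_{ik}\,Q_{lj}\omega_{lj}\le\frac{4q^{\ell/2}}{(1-\sqrt q)^2}.\qquad∎
$$

## B Proof of Theorem 7

Call one execution of step 1 a *phase*. Fix its parameter $\delta$, and let $A^*,B^*,\Gamma^*$ belong to the exact solution of the widened instance. Widening does not increase $|R|$, so Theorem 3 applies to that instance.

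Let $A_t,B_t,\Gamma_t$ be the iterates of the phase, which need not be symmetric. Put

$$
E_t=\Gamma_t-\Gamma^*,\qquad e_t=\|E_t\|_{\max},\qquad u=\gamma^3\delta/40.
$$

**Sparsity near the solution.** Define the symmetric set

$$
\mathcal S=\{(i,j):|R_{ij}|>\delta/2\ \text{ or }\ |\Gamma^*_{ij}|>\delta/4\}.
$$

It has at most $(2r+4q^2)/\delta\le5/\delta$ elements in each row and column. Outside $\mathcal S$, the widened interval contains $[-\delta/2,\delta/2]$.

Hence, if $e_t\le u$, then both $B_t$ and $B^*$ are supported on $\mathcal S$. In that case

$$
\|(A_t-A^*)(B_t-B^*)\|_{\max}\le5u^2/\delta,\qquad\|B_t\|_\infty,\ \|B_t^T\|_\infty\le q+\gamma/8. \tag{11}
$$

**One phase.** We claim that $e_0\le\gamma u/2$ implies $e_t\le u$ for all $t$, and $e_K\le\gamma u/4$.

By (5) and (8),

$$
E_{t+1}=-A^*(\bar\Theta_t\circ E_t)-(\Theta_t\circ E_t)B^*-(A_t-A^*)(B_t-B^*)+Z_t.
$$

Here $Z_t$ accounts for the discarded entries, so $\|Z_t\|_{\max}\le\eta\delta$. If $e_s\le u$ for all $s<t$, then Lemma 11, (10) and (11) give

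$$
e_t\le(t+1)q^te_0+\gamma^{-2}\Big(\frac{5u^2}{\delta}+\eta\delta\Big)=(t+1)q^te_0+\frac{3\gamma u}{16}.
$$

Since $(t+1)q^t\le1/\gamma$, the right side is at most $u$, which closes the induction. At $t=K$ it is at most $\gamma u/4$. This proves the claim.

**Between phases.** At $\delta=1/2$, every widened interval contains zero. So $\Gamma^*=0$, and the first phase has $e_0=0$.

By Theorem 4(a), lowering $\delta$ by $\eta\delta$ changes each entry of $\Gamma^*$ by at most $2\eta\delta/\gamma^2=\gamma u/8$. The next phase therefore starts with error at most $3\gamma u/8\le\gamma(1-\eta)u/2$. Thus the claim applies to every phase.

**Accuracy.** Theorem 4(a) also compares the last widened instance with the original one. It gives

$$
\|\tilde X-X\|_{\max}\le u+2\delta/\gamma^2\le\epsilon.
$$

By (11), $\|\tilde X-I\|_\infty<1$, so $\tilde X\succ0$.

**Cost.** From $|A_t|\le|R|+|\Gamma_t|$ and (11),

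$$
\|\Gamma_{t+1}\|_\infty\le(r+\|\Gamma_t\|_\infty)(1-7\gamma/8).
$$

By induction, $\|\Gamma_t\|_\infty\le1/\gamma$ throughout the algorithm. Every nonzero of $\Gamma_t$ exceeds $\eta\delta$ in magnitude, so each row has at most $1/(\gamma\eta\delta)$ of them.

The matrices $A_t$ and $B_t$ vanish wherever $(\Gamma_t)_{ij}=0$ and $|R_{ij}|\le\delta$. Hence a round reads $O(n/(\gamma\eta\delta))$ input values, and $A_t$ has at most that many nonzeros. Each row of $B_t$ has at most $5/\delta$ nonzeros. Forming and pruning $A_tB_t$ one row at a time therefore takes $O(n/(\gamma\eta\delta^2))$ operations and $O(n/(\gamma\eta\delta))$ memory.

Let $\delta_{\min}\asymp\epsilon\gamma^2$ be the final value of $\delta$. One initial pass over $R$ retains the $O(n/\delta_{\min})$ entries exceeding $\delta_{\min}$ in magnitude, and later rounds scan only this list. There are $O(\eta^{-1}\log(1/\delta_{\min}))$ phases, each with $K=O(\gamma^{-1}\log(2/\gamma))$ rounds. Summing over the geometric sequence of values of $\delta$ proves the stated bounds. ∎

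## C Proof of Theorem 9

We choose the solution first and read off its data. By Lemma 2, a positive definite $X$ with pattern $G$ solves the MDMC instance that prescribes the entries of $W=X^{-1}$ on $G$ and on the diagonal.

The matrices we construct have $X_{ii}=1$, and hence $W_{ii}\ge1$. Rescaling the data to unit diagonal can therefore only decrease the magnitudes of the data, and increase those of $X$.

### C.1 Preliminaries

Fix $s_0\in(1/2,r)$, and put $\xi=(r-s_0)/3$. For odd $L$, let $\psi_L$ be the truncation of (7) at degree $L$.

The terms of (7) are unbounded at $x=s_0$, so its partial sums are unbounded too. Given $H\ge2$, choose $L$ with

$$
|\psi_L(s_0)|\ge H.
$$

For parts (a) and (b) we take $H=2$.

The odd part of $1/(1-\psi_L)$ is $f=\psi_L/(1-\psi_L^2)$. Since $\psi/(1-\psi^2)=x$, there are constants $x_0,K_0>0$ such that

$$
|\psi_L(x)|\le1/2,\qquad|f(x)-x|\le K_0|x|^{L+2}\qquad(|x|\le x_0). \tag{12}
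$$

We use two published results.

- If $d-1$ is a prime congruent to 1 modulo 4, there are infinitely many connected bipartite $d$-regular Cayley graphs of girth at least $\log_{d-1}n$ whose adjacency eigenvalues, other than $\pm d$, have magnitude at most $2\sqrt{d-1}$ [17].
- Every bipartite $d$-regular graph with $d\ge3$ has an edge signing whose signed adjacency matrix has spectral norm at most $2\sqrt{d-1}$ [18].

Choose such a $d$ with $2/\sqrt d\le x_0$ and $K_02^{L+2}/d\le\xi$. Let $G_0$ be one of these Cayley graphs. Let $M$ and $M_\sigma$ be its adjacency matrix and its signed adjacency matrix, each divided by $d$.

Let $G$ join the pairs at odd distance at most $L$ in $G_0$. Its degree is at most $d^L$. For every $s$, both $\psi_L(sM)$ and $\psi_L(sM_\sigma)$ are supported on $G$.

Now let $M'\in\{M,M_\sigma\}$ and $0<s\le s_0$, and suppose that $X=I-\psi_L(sM')\succ0$. Even functions of $M'$ vanish on pairs in opposite vertex classes. So, on the edges of $G$,

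$$
W=sM'+\big(f(sM')-sM'\big). \tag{13}
$$

Consider the part of the bracket that comes from eigenvalues of $M'$ in $[-2/\sqrt d,2/\sqrt d]$. By (12), each of its rows has Euclidean norm at most $K_0(2/\sqrt d)^{L+2}$. By Cauchy–Schwarz, its absolute row sums over $G$ are at most

$$
d^{L/2}K_0(2/\sqrt d)^{L+2}\le\xi. \tag{14}
$$

### C.2 Ill-conditioning

Let $s_*<s_0$ be the least positive solution of $|\psi_L(s)|=1$, and put $K_1=4d^L/\xi$. For $n>K_1$, choose $s\in(0,s_*)$ with

$$
1-|\psi_L(s)|=K_1/n.
$$

Then $X=I-\psi_L(sM)$ is positive definite. It has eigenvalues $1\pm\psi_L(s)$, so $\operatorname{cond}(X)\ge n/K_1$.

The eigenvalues $\pm1$ of $M$ are simple, and their unit eigenvectors have entries $\pm n^{-1/2}$. They contribute at most $2|f(s)-s|/n\le4/K_1$ to each entry of the bracket in (13). Together with (14), this bounds the off-diagonal row sums of the data by $s_0+2\xi<r$.

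By vertex transitivity, $W$ has constant diagonal. Rescaling therefore preserves the condition number, which proves part (a).

### C.3 Dependence on distant data

Take $X=I-\psi_L(s_0M_\sigma)$, which is positive definite by (12). By (13) and (14), its data have off-diagonal row sums at most $s_0+\xi$.

For large $n$, the girth $g$ of $G_0$ exceeds $2L$. For vertices $k,l$ at distance at most $L$, let $\sigma_{kl}$ be the product of the signs on their unique shortest path. Every walk of length at most $L$ between them reduces to this path by canceling backtracks. Hence

$$
\sigma_{kl}X_{kl}=\big(I-\psi_L(s_0M)\big)_{kl}. \tag{15}
$$

Define a second instance by prescribing $\sigma_{kl}W_{kl}$ on $G$ and on the diagonal. It has the same absolute row sums, so by Lemma 2 it has a solution $X'\succ0$ with pattern $G$.

Since $\psi_L$ is odd, one of the eigenvalues $\pm1$ of $M$ has an eigenvector $v\in\{\pm1\}^n$ with

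$$
v^T\big(I-\psi_L(s_0M)\big)v=n\big(1-|\psi_L(s_0)|\big)\le-n.
$$

But $v^TX'v>0$. So some diagonal position or edge $(i,j)$ of $G$ satisfies

$$
|X'_{ij}-\sigma_{ij}X_{ij}|\ge1/(d^L+1).
$$

The ball of radius $\lfloor g/2\rfloor-1$ around $i$ induces a tree in $G_0$. For $k$ in this ball, let $z_k$ be the sign of the tree path from $i$ to $k$. Put $z_k=1$ elsewhere.

Multiply variable $k$ of the first instance by $z_k$. Its solution entry at $(i,j)$ becomes $\sigma_{ij}X_{ij}$. Its data now agree with the second instance on all pairs of vertices within $G_0$-distance $\lfloor g/2\rfloor-1-L$ of $i$. These vertices include a ball in $G$ of radius $\Omega(\log n)$, which proves part (b).

### C.4 Instability

Use the first instance of C.3, rescaled to unit diagonal, with $H$ arbitrary. By (15), the off-diagonal entries of $X$ have total absolute value at least $Hn$. Those of $R$ have total absolute value less than $n$.

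Let $\Phi$ map the off-diagonal data on $G$ to the off-diagonal entries of the solution. By the implicit function theorem, $\Phi$ is smooth on $\{\|R\|_\infty<1\}$. It is a constant multiple of the gradient of the optimal log-determinant, so its Jacobian is symmetric.

Since $\Phi(0)=0$, the Jacobian has $\ell_1$ operator norm greater than $H$ at some point $tR$ with $0\le t\le1$. By symmetry, its $\ell_\infty$ operator norm is the same. A small perturbation of $tR$ in an extremal direction keeps the row sums below $r$, and proves part (c).

### C.5 A single penalty

Write $\psi_L(s_0x)=\sum_\ell p_\ell x^\ell$. Partition the variables into layers $V_0,\ldots,V_L$ of sizes $n_a=k^{6^a}$, and let $k\to\infty$.

Define a symmetric $X$ that equals the identity within each layer, with

$$
X_{ij}=-p_{b-a}/n_b\qquad(i\in V_a,\ j\in V_b,\ a<b).
$$

Each off-diagonal block has spectral norm $O(\sqrt{n_a/n_b})$, so $X\succ0$ for large $k$. Every row indexed by $V_0$ has absolute sum at least $\sum_\ell|p_\ell|\ge H$.

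The matrix $X$ fixes every vector that sums to zero on each layer. On vectors that are constant on each layer, it acts by a matrix converging to $I-\psi_L(s_0Z)$, where $Z$ is the upper shift of order $L+1$. Thus

$$
(W-I)_{ij}=(\bar W-I)_{ab}/n_b\quad(i\in V_a,\ j\in V_b),\qquad\bar W\to\big(I-\psi_L(s_0Z)\big)^{-1}.
$$

The limit is upper triangular with unit diagonal. By (12), its first superdiagonal equals $s_0$, and its other odd superdiagonals vanish.

For $i\in V_a$ and $j\in V_b$, set $\lambda_{ij}=(n_an_b)^{-3/4}$ and

$$
C_{ij}=\begin{cases}W_{ij}&a=b,\\ W_{ij}-\lambda_{ij}\operatorname{sign}X_{ij}&a-b\text{ odd},\\0&\text{otherwise}.\end{cases}
$$

For $a<b$ we have $|W_{ij}|=O(1/n_b)$ and $\lambda_{ij}\ge n_b^{-7/8}$. So $|W_{ij}|\le\lambda_{ij}$ for large $k$, and $X$ satisfies the optimality conditions of (1).

The off-diagonal blocks of $C$ have spectral norm at most $2(n_an_b)^{-1/4}$. Its diagonal blocks tend to the identity in spectral norm. Hence $C\succ0$ for large $k$.

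We have $|R_{ij}|\le|W_{ij}|$ in the first two cases of the definition of $C$, and $R_{ij}=0$ in the third. The limit of $\bar W$ then gives $\|R\|_\infty\le s_0+o(1)<r$.

Finally, multiply every variable in $V_a$ by $n_a^{3/4}$. All penalty weights become 1, while the problem rescaled to unit diagonal is unchanged. This proves part (d). ∎
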